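# CONSTRAINT QUALIFICATIONS UP TO REFORMULATION IN LINEAR INPUT OPTIMISATION

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the constraint qualifications of input optimisation can be obtained by rewriting a model. Both the given and the rewritten model have linear constraints, continuous coefficients and bounded feasible sets, and the input ranges over a compact set. Slater's condition can be obtained by adding variables if, and only if, the feasible sets are full-dimensional and vary continuously. For $m$ constraints, $O(m^2)$ new variables suffice. If affine substitutions are allowed, every stable model can be made to satisfy the input constraint qualification at a given input. For the modified qualification we find an obstruction. It is the only one when the dimension of the feasible set is locally constant away from that input.

## 1. Introduction

A constraint qualification is a property of the inequalities that describe a feasible set, so it may be lost or gained when the description is changed. In input optimisation [13] there is a whole family of feasible sets, and any new description has to depend continuously on the input. We study this situation for the *linear models*

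$$\operatorname{Min}_{(x)} f^0(x,\theta)\quad\text{s.t.}\quad f^i(x,\theta)=A_i(\theta)\cdot x-b_i(\theta)\le 0,\quad i\in\mathscr P=\{1,\dots,m\}.\tag{P, θ}$$

Here $x\in R^n$, the input $\theta$ lies in a compact set $S\subset R^p$, all functions are continuous, and $f^0(\cdot,\theta)$ is convex. The feasible sets $F(\theta)$, $\theta\in S$, are assumed throughout to be nonempty and bounded. The model is *stable* if $F$ is lower semicontinuous, relative to $S$, at every point of $S$.

Van Rooyen, Sears and Zlobec [10] simplify the optimality conditions on a region of stability by means of input constraint qualifications (ICQ) and modified input constraint qualifications (MICQ). Slater's condition is of both kinds. They point out that the two kinds are incomparable in general, and that neither appears to have an analogue in ordinary programming. This suggests a question. *Do these qualifications restrict the feasible sets of a stable model, or only the way in which its constraints are written?*

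We rewrite a model by adding bounded variables or, more generally, by an affine substitution $x=\pi(\theta)y$. The input is not changed, and the constraints must remain linear with continuous coefficients. We obtain three answers.

1. Slater's condition can be obtained on all of $S$ by adding variables if, and only if, the model is stable and every $F(\theta)$ has an interior point. It is enough to add $(m+1)(m+2)$ variables (Section 3).
2. Every stable model can be rewritten so that ICQ holds at a prescribed input $\theta^*$ (Section 4).
3. If a stable model can be rewritten so that MICQ holds at $\theta^*$, then certain limits of optimal solutions, which we call *anchors*, are finite in number. The converse holds near $\theta^*$ if $\dim F$ is locally constant on $S\setminus\{\theta^*\}$, and then even Slater's condition can be obtained (Section 4).

A model with five constraints shows that there may be infinitely many anchors (Section 5). So, up to reformulation, the two qualifications are comparable, and MICQ is strictly the stronger.

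Slater's condition characterises the stability of a system of linear inequalities under *all* small perturbations of its coefficients (Robinson [9]). For a prescribed family of perturbations it is far from necessary. Other sufficient conditions were given by Dantzig, Folkman and Shapiro [3], and the subject is reviewed by Wets [11]. Our first result says that, for full-dimensional polytopes, Slater's condition becomes necessary again once auxiliary variables are admitted.

The closest earlier work known to us concerns a single feasible set. Lu [7] proved that, in the absence of parameters, the constant rank qualification implies the Mangasarian–Fromovitz qualification for another description of the set. Andreani, da Rosa and Secchin [1] treat the existence of such a description as a qualification in its own right. These authors delete constraints or turn them into equations. For models, no rewriting in the original variables is sufficient (Example 5.1).

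Descriptions with auxiliary variables are the extended formulations of polyhedral combinatorics, and our use of slacks is in the spirit of Yannakakis [12]. Averkov, Kaibel and Weltge [2] use the fact that nearby normalised formulations describe nearby polytopes. Corollary 3.5 goes the other way: a formulation of polynomial size can be chosen as a continuous function of the polytope.

## 2. Preliminaries

We denote by $B$ the closed Euclidean unit ball and by $\tilde f(\theta)$ the optimal value. As in [10], $\mathscr P^=(\theta)$ is the set of constraints that vanish on all of $F(\theta)$, and $\mathscr P^<(\theta)$ is its complement. The set on which the constraints in $\mathscr P^=(\theta)$ vanish is $F^=(\theta)$. For a linear model, $F^=(\theta)=\operatorname{aff}F(\theta)$. Coefficients will be specified only on $S$, since Tietze's theorem extends them to $R^p$.

Two standard facts are used freely. First, Slater's condition at an input persists at nearby inputs and implies lower semicontinuity. Second, since $F$ is closed and has compact convex values, stability is equivalent to continuity of $F$ in the Hausdorff metric. In a stable model, the point of $F(\theta)$ nearest to a continuously moving point is therefore continuous in $\theta$. A *selection* is a continuous function $v$ with $v(\theta)\in F(\theta)$.

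**2.1 DEFINITION.** A *reformulation* of $(P,\theta)$ consists of a stable linear model with bounded feasible sets $G(\theta)\subset R^N$, and affine maps $\pi(\theta):R^N\to R^n$, continuous in $\theta$, such that
$$\pi(\theta)G(\theta)=F(\theta),\qquad\theta\in S.$$
Its objective is $f^0(\pi(\theta)y,\theta)$. It is an *extension* if $\pi(\theta)$ is the projection onto the first $n$ coordinates. A reformulation *near* $\theta^*$ is one over a compact neighbourhood of $\theta^*$ in $S$.

A reformulation has the same optimal value function as the model, and hence the same optimal inputs. Boundedness of $G(\theta)$ keeps the objective realistic in the sense of [10].

**2.2 DEFINITION.** Consider the systems
$$f^0(x,\theta)<\tilde f(\theta^*),\qquad f^i(x,\theta)<0\ \ (i\in\mathscr P^<(\theta^*)),\qquad x\in F^=(\theta^*),\tag{C, θ}$$
$$f^0(x,\theta)<\tilde f(\theta^*),\qquad f^i(x,\theta)<0\ \ (i\in\mathscr P^<(\theta^*)),\qquad x\in F^=(\theta).\tag{MC, θ}$$
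The constraints *satisfy ICQ* at $\theta^*$ if, for every objective $f^0$ for which $\theta^*$ locally minimises $\tilde f$ on $S$, the system $(C,\theta)$ is inconsistent for all $\theta\in S$ near $\theta^*$. They *satisfy MICQ* if the same is true of $(MC,\theta)$.

For a reformulation, the systems are written in $y$, and $f^0$ ranges over the objectives of the original model. Slater's condition at $\theta^*$ implies both properties, because a solution of either system would then be feasible.

**2.3 LEMMA.** *Let the model be stable, let $\dim F$ be constant near $\theta^0$, and let $z\in\operatorname{rel\,int}F(\theta^0)$. Then there is $r>0$ such that*
$$(z+rB)\cap\operatorname{aff}F(\theta)\subset F(\theta)$$
*for all $\theta\in S$ near $\theta^0$. In particular, near $\theta^0$ the set $F(\theta)-F(\theta)$ contains a ball of fixed radius about the origin of its linear span.*

PROOF. Take a simplex in $F(\theta^0)$, of the same dimension, with $z$ in its relative interior. The points of $F(\theta)$ nearest to its vertices form a simplex in $F(\theta)$, which spans $\operatorname{aff}F(\theta)$. A point of $\operatorname{aff}F(\theta)$ close to $z$ has barycentric coordinates close to those of $z$, so they are positive. ∎

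## 3. Slater's condition

In this section $S$ may be any compact metric space. In a stable full-dimensional model, Slater's condition fails when all coefficients of some constraint vanish. Near such an input the constraint may define a facet whose direction has no limit. We shall express such a constraint through the slacks of constraints with much larger coefficients. These may degenerate in their turn, so we first order the constraints by weights.

**3.1 DEFINITION.** Let $R\ge1$ and $F(\theta)\subset RB$ for all $\theta$. A *weighted description* of $F$ consists of continuous functions
$$w_i:S\to[0,1],\qquad a_i:\{\theta:w_i(\theta)>0\}\to B,\qquad i=0,\dots,m,$$
with $w_0\equiv1$ and $a_0\equiv0$, such that at every $\theta$
$$F(\theta)=\{x:a_i\cdot x\le1\text{ whenever }w_i>0\}$$
and
$$\operatorname{dist}\big(a_j,\operatorname{conv}\{a_i:w_i\ge s\}\big)\le s\qquad\text{whenever }w_j>0\text{ and }0<s\le1.\tag{3.1}$$

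**3.2 LEMMA.** *Let the model be stable, and let every $F(\theta)$ have an interior point. After a continuous translation and a dilation of $x$, the mapping $F$ has a weighted description.*

PROOF. By Lemma 2.3, each input has a neighbourhood over which the feasible sets contain a common ball. A finite partition of unity gives a continuous $c(\theta)$ and $r>0$ with $c(\theta)+rB\subset F(\theta)$. So we may assume $B\subset F(\theta)\subset RB$. Then $\|A_i\|\le b_i$, and a constraint with $b_i=0$ is void. Add the constraint with $A_0=0$, $b_0=1$, and put $a_i=A_i/b_i$ where $b_i>0$.

For $0<t\le1$ let
$$\omega(t)=\sup\Big\{\operatorname{dist}\big(a_j(\theta),\operatorname{conv}\{a_i(\theta):b_i(\theta)\ge t\}\big):\theta\in S,\ b_j(\theta)>0\Big\},$$
and let $\omega(t)=1$ for $t>1$. This function is nondecreasing. We claim that $\omega(t)\to0$ as $t\to0$.

Otherwise the distance stays away from zero for some $j$ and some sequences $t_k\to0$, $\theta^k\to\theta$ with $a_j(\theta^k)\to a$. By lower semicontinuity, $a\cdot x\le1$ on $F(\theta)$. By Farkas' lemma, $a$ is a convex combination of the $a_i(\theta)$ with $b_i(\theta)>0$. For these indices $a_i(\theta^k)\to a_i(\theta)$, and $b_i(\theta^k)\ge t_k$ for large $k$. So the distance tends to zero, a contradiction.

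It follows that
$$\varphi(t)=t+\frac1t\int_t^{2t}\omega(u)\,du,\qquad\varphi(0)=0,$$
is an increasing homeomorphism of $[0,\infty)$ with $\varphi\ge\omega$. Put $w_i=\min\{1,\varphi(b_i)\}$. The left-hand side of (3.1) is at most $\omega(\varphi^{-1}(s))\le s$. ∎

The next lemma is the main step. It rests on the fact that, for nonnegative $\lambda$ and $\sigma$, the quantity $\lambda\sigma-(\lambda-\varepsilon)_+(\sigma-\varepsilon)_+$ lies between $\min\{\lambda\sigma,\varepsilon^2\}$ and $\lambda\sigma$. One auxiliary variable represents this quantity in such a way that $\lambda$ occurs only in coefficients of size at most $\varepsilon$. Oscillations of $\lambda$ are then damped as $\varepsilon\to0$.

**3.3 LEMMA.** *Suppose that $F$ has a weighted description over a metric space $S$, not necessarily compact, and put $k=(m+1)(m+2)$. Then $F$ has an extension with $k$ auxiliary variables and $3k$ constraints that satisfies Slater's condition at every input.*

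PROOF. Indices run over $0,\dots,m$, and $\theta$ is suppressed. Put $q=m+1$, $\rho_i=w_i^{1/4}$ and, where $w_i>0$,
$$\sigma_i(x)=1-a_i\cdot x.$$

*Multipliers.* On the open set $\{w_j>0\}$ there are continuous functions $\lambda_{ji}\ge0$, with $\sum_i\lambda_{ji}=1$, such that
$$\lambda_{ji}>0\ \Rightarrow\ w_i\ge\rho_j/2,\qquad\quad \|e_j\|\le2\rho_j,\quad\text{where } e_j=a_j-\sum_i\lambda_{ji}a_i.\tag{3.2}$$
Indeed, (3.1) with $s=\rho_j$ at a given input provides a constant vector that satisfies (3.2) in a neighbourhood of that input. Both requirements are preserved by convex combinations, so a partition of unity joins the local choices.

Terms with $\lambda_{ji}=0$ are read as zero. Since $\lambda_{ji}$ vanishes near every point of $\{w_j>0\}$ at which $w_i=0$, this convention introduces no discontinuity on $\{w_j>0\}$.

Put
$$\varepsilon_j=(3R\rho_j)^{1/2},\qquad\mu_{ji}=\min\{\lambda_{ji},\varepsilon_j\},\qquad\nu_j=\sum_i\lambda_{ji}(\lambda_{ji}-\mu_{ji}).$$
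If $\lambda_{ji}>0$, then $\rho_i\ge(\rho_j/2)^{1/4}$. Hence there is a constant $\kappa>0$ such that $0<\rho_j<2\kappa$ and $\lambda_{ji}>0$ imply
$$\varepsilon_j\le\frac1{2q},\qquad\varepsilon_j\le\rho_i,\qquad2q\rho_j<\rho_i.\tag{3.3}$$
For such $j$ we have $\nu_j\ge1/q-\varepsilon_j\ge1/(2q)$.

*The extension.* Introduce variables $t_i$ and $\tau_{ji}$, and the cut-off functions
$$\chi_i=\min\{1,\rho_i/\kappa\},\qquad\psi_j=\min\{1,2-\rho_j/\kappa\}.$$
Where $0<\rho_j<2\kappa$, define the affine functions
$$D_j=\rho_jt_j+e_j\cdot x-\sum_i\mu_{ji}\big[\sigma_i(x)+(\lambda_{ji}-\mu_{ji})\tau_{ji}\big],\tag{3.4}$$
$$L_{ji}=\frac{\psi_j}{\rho_i}\Big[\mu_{ji}\tau_{ji}+\frac{\lambda_{ji}}{\nu_j}D_j\Big]\qquad(\lambda_{ji}>0).$$
In all other cases put $L_{ji}=0$. Let $G(\theta)$ be defined by
$$0\le t_i\le1,\qquad-1\le\tau_{ji}\le1,\tag{3.5}$$
$$\chi_i\,a_i\cdot x+\rho_it_i\le1,\tag{3.6}$$
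$$L_{ji}\le t_i,\tag{3.7}$$
where $\chi_ia_i=0$ if $\rho_i=0$. There are $q+q^2=k$ new variables and $3k$ constraints.

*Continuity.* The coefficients in (3.6) are continuous, because $\|a_i\|\le1$. Those of $L_{ji}$ are continuous on the open set $\{0<\rho_j<2\kappa\}$. There the coefficients of $D_j$, including its constant term, are $O(\varepsilon_j)$. Hence those of $L_{ji}$ are
$$O\big(\psi_j\varepsilon_j\rho_j^{-1/4}\big)=O\big(\psi_j\rho_j^{1/4}\big).$$
This bound tends to zero as $\rho_j\to0$ and as $\rho_j\to2\kappa$. So the coefficients are continuous on $S$.

*Slater's condition.* Take $x=0$, $\tau=0$ and all $t_i=1/2$. Then (3.5) and (3.6) hold strictly. Also $D_j\le\rho_j/2$, so a nonzero $L_{ji}$ is at most $q\rho_j/\rho_i$, which is less than $1/2$ by (3.3).

*The projection of $G(\theta)$ lies in $F(\theta)$.* Let $(x,t,\tau)\in G(\theta)$. We prove
$$\sigma_j(x)\ge\rho_jt_j\qquad\text{whenever }\rho_j>0,\tag{3.8}$$
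by induction, taking the indices in order of decreasing $\rho_j$. If $\rho_j\ge\kappa$, this is (3.6).

If $0<\rho_j<\kappa$, then $\psi_j=1$, and every $i$ with $\lambda_{ji}>0$ has $\rho_i>\rho_j$. For these $i$, the induction hypothesis and (3.7) give
$$\sigma_i(x)\ge\rho_it_i\ge\mu_{ji}\tau_{ji}+\lambda_{ji}D_j/\nu_j.$$
Multiply by $\lambda_{ji}-\mu_{ji}\ge0$ and add. The terms in $\tau$ cancel against those in $D_j$, leaving
$$\sum_i(\lambda_{ji}-\mu_{ji})\sigma_i(x)\ge\rho_jt_j+e_j\cdot x-\sum_i\mu_{ji}\sigma_i(x).$$
This is (3.8), because
$$\sigma_j(x)=\sum_i\lambda_{ji}\sigma_i(x)-e_j\cdot x.\tag{3.9}$$
Since $t_j\ge0$, we obtain $x\in F(\theta)$. In particular, $G(\theta)$ is bounded.

*Every $x\in F(\theta)$ is in the projection.* Put
$$t_i=\min\{1,\sigma_i(x)/\rho_i\},\qquad\tau_{ji}=\min\{1,\sigma_i(x)/\varepsilon_j\}$$
where these expressions are defined, and zero elsewhere. Then (3.5) holds. So does (3.6), whose left-hand side, for $\rho_i>0$, is a convex combination of $a_i\cdot x+\rho_it_i\le1$ and $\rho_it_i\le1$.

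Let $0<\rho_j<2\kappa$. The terms of the sum in (3.4) are nonnegative. The $i$th term equals $\lambda_{ji}\sigma_i(x)$ if $\lambda_{ji}\le\varepsilon_j$ or $\sigma_i(x)\le\varepsilon_j$, and otherwise it exceeds $\varepsilon_j^2$. So the sum is at least
$$\min\Big\{\sum_i\lambda_{ji}\sigma_i(x),\ \varepsilon_j^2\Big\}.$$
The number $\rho_jt_j+e_j\cdot x$ does not exceed the first entry, by (3.9). It does not exceed the second, because $\rho_j+2R\rho_j\le\varepsilon_j^2$. Hence $D_j\le0$. For $\lambda_{ji}>0$, (3.3) now gives
$$L_{ji}\le\frac{\mu_{ji}\tau_{ji}}{\rho_i}\le\frac{\min\{\varepsilon_j,\sigma_i(x)\}}{\rho_i}\le t_i.$$
Thus (3.7) holds. ∎

**3.4 THEOREM.** *Consider the linear model $(P,\theta)$, with bounded feasible sets, over a compact set $S$. It has an extension satisfying Slater's condition at every input if, and only if, it is stable and every $F(\theta)$ has an interior point. In that case $(m+1)(m+2)$ auxiliary variables, and three times as many constraints, suffice.*

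PROOF. Sufficiency follows from Lemmas 3.2 and 3.3, after undoing the translation and the dilation. Conversely, Slater's condition makes $G$ lower semicontinuous with full-dimensional values, and both properties pass to a coordinate projection. ∎

In such an extension $\mathscr P^=(\theta)$ is empty. The three saddle-point conditions of [10] then coincide, and so do the three multiplier mappings $\Lambda$, $\mathscr U$ and $U$. The mappings $\gamma$ and $\gamma_*$, whose lower semicontinuity is assumed in [10, Section 4], are constant.

The extension can also be made to depend on the feasible set alone.

**3.5 COROLLARY.** *Let $X$ be the space of polytopes $Q\subset R^n$ with at most $m$ facets and $B\subset Q\subset RB$, with the Hausdorff metric. There is a bounded, strictly feasible system of $O(n^2m^8)$ linear inequalities, with coefficients continuous in $Q\in X$, whose solution set projects onto $Q$.*

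PROOF. The polar $Q^\circ$ has at most $m$ vertices. Polarity is a homeomorphism here, so $X$ is compact. By Theorem 3.4 it suffices to describe $Q$ by $nm^4$ inequalities with continuous coefficients.

The set on which $Q^\circ$ has at most $k$ vertices is closed. So the set $X_k$ on which it has exactly $k$ vertices is locally closed. On $X_k$ the vertices vary continuously up to order, since each vertex of a limit is a limit of vertices.

Consider the functionals $\ell_s(a)=\sum_{r=1}^ns^{r-1}a^{(r)}$, $s=1,\dots,nm^2$, where the $a^{(r)}$ are the coordinates of $a$. At most $n-1$ of them agree on a given pair of distinct points. So one of them is injective on the vertices of $Q^\circ$. Let $X_{k,s}$ be the relatively open part of $X_k$ where $\ell_s$ has this property. On it the vertices $a_1,\dots,a_k$, ordered by $\ell_s$, are continuous functions.

The set $X_{k,s}$ is closed in some open set $O\subset X$. Extend each $a_i$ continuously to $O$, and replace its value by the nearest point of $Q^\circ$. Multiply the inequality $a_i\cdot x\le1$ by a continuous function that is positive on $O$ and zero elsewhere. The resulting inequalities have continuous coefficients on $X$, are valid for every $Q$, and describe $Q$ when $Q\in X_{k,s}$. Now take all pairs $(k,s)$. ∎

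## 4. The two input constraint qualifications

We return to a compact $S\subset R^p$, fix $\theta^*\in S$, and allow feasible sets of any dimension. The standard simplex of the appropriate dimension is denoted by $\Delta$.

**4.1 THEOREM.** *Every stable linear model with bounded feasible sets has a reformulation that satisfies ICQ at $\theta^*$.*

PROOF. Take selections $v_1,\dots,v_M$ whose values at $\theta^*$ are the vertices of $F(\theta^*)$. Let $\delta(\theta)$ be $\|\theta-\theta^*\|$ plus the Hausdorff distance between $F(\theta)$ and $\operatorname{conv}\{v_j(\theta)\}$. Put
$$\pi(\theta)(\lambda,u)=\sum_j\lambda_jv_j(\theta)+u,$$
$$G(\theta)=\{(\lambda,u):\lambda\in\Delta,\ \|u\|_\infty\le\delta(\theta),\ \pi(\theta)(\lambda,u)\in F(\theta)\}.$$
Then $\pi(\theta)G(\theta)=F(\theta)$.

Since $G(\theta^*)=\Delta\times\{0\}\subset G(\theta)$, the mapping $G$ is lower semicontinuous at $\theta^*$. At $\theta^0\ne\theta^*$, the points with $\|u\|_\infty<\delta(\theta^0)$ are dense in $G(\theta^0)$, because $u$ may be shrunk towards zero. By stability of $F$, a small change in $u$ keeps such a point feasible at nearby inputs. So $G$ is stable.

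The constraints $\lambda_j\ge0$ belong to $\mathscr P^<(\theta^*)$. A solution of $(C,\theta)$ would therefore lie in $\Delta\times\{0\}\subset G(\theta)$ and give $\tilde f(\theta)<\tilde f(\theta^*)$. This is impossible near a locally optimal input. ∎

For MICQ we need to look at objectives scaled to the size of the feasible set. Such objectives can detect directions in which the set is collapsing.

**4.2 DEFINITION.** A point $z$ is an *anchor* at $\theta^*$ if there are inputs $\theta^k\in S$, $\theta^k\to\theta^*$, and affine functions $h^k$ with
$$\min_{F(\theta^k)}h^k=0,\qquad\max_{F(\theta^k)}h^k\le1,$$
such that every sequence $x^k\in F(\theta^k)$ with $h^k(x^k)\to0$ converges to $z$.

Anchors depend only on the mapping $F$. They lie in $F(\theta^*)$, and every vertex of $F(\theta^*)$ is one (take $\theta^k=\theta^*$).

We shall use two classical theorems. By John's theorem [6], a convex body in $R^d$ has an affine image lying between $B$ and $dB$. By Ostrand's theorem [8], every open cover of a metric space of dimension at most $p$ has an open refinement that is a union of $p+1$ families of pairwise disjoint sets.

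**4.3 THEOREM.** *For a stable linear model with bounded feasible sets, consider the following statements.*

(a) *Some reformulation near $\theta^*$ satisfies Slater's condition at $\theta^*$.*

(b) *Some reformulation near $\theta^*$ satisfies MICQ at $\theta^*$.*

(c) *There are finitely many anchors at $\theta^*$.*

*Then* (a) ⇒ (b) ⇒ (c). *If $\dim F$ is locally constant on $S\setminus\{\theta^*\}$, the three statements are equivalent.*

PROOF. The implication (a) ⇒ (b) was noted in Section 2.

(b) ⇒ (c). Let $g^i$ be the constraints of the reformulation. Using its index set $\mathscr P^<(\theta^*)$, put
$$H(\theta)=\{y\in\operatorname{aff}G(\theta):g^i(y,\theta)<0,\ i\in\mathscr P^<(\theta^*)\}.$$
For each constraint $j$ of the original model, consider the objective
$$f^0(x,\theta)=\max_{x'\in F(\theta)}A_j(\theta)\cdot x'-A_j(\theta)\cdot x.$$
It is continuous and has $\tilde f\equiv0$, so $\theta^*$ is an optimal input. Applying MICQ to these $m$ objectives gives
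$$\pi(\theta)H(\theta)\subset F(\theta)\qquad\text{for }\theta\text{ near }\theta^*.\tag{4.1}$$

Take $\hat y\in\operatorname{rel\,int}G(\theta^*)$. There is $r>0$ such that, for $\theta$ near $\theta^*$, the strict inequalities defining $H(\theta)$ hold on $\hat y+2rB$ and $G(\theta)$ meets $\hat y+rB$. So $H(\theta)$ contains a ball of radius $r$ in $\operatorname{aff}G(\theta)$.

Let $z$ be an anchor, with sequences $\theta^k$ and $h^k$. By (4.1), the function $h^k\circ\pi(\theta^k)$ takes values in $[0,1]$ on that ball. It is therefore Lipschitz on $\operatorname{aff}G(\theta^k)$ with constant $1/r$. It also vanishes at some point of $G(\theta^k)$.

Let $y_1,\dots,y_M$ be the vertices of $G(\theta^*)$, and choose $y_j^k\in G(\theta^k)$ with $y_j^k\to y_j$. The Hausdorff distance between $G(\theta^k)$ and $\operatorname{conv}\{y_j^k\}$ tends to zero. Hence
$$\min_jh^k\big(\pi(\theta^k)y_j^k\big)\to0.$$
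By Definition 4.2, $z$ is one of the points $\pi(\theta^*)y_j$.

(c) ⇒ (a). Now let $\dim F$ be locally constant on $S_0=S\setminus\{\theta^*\}$. Let $Z$ be the set of anchors, and put $E(\theta)=F(\theta)-F(\theta)$. Each $F(\theta)$ has at most $2^m$ vertices. Denote by $V_\eta(\theta)$ the set of those within distance $\eta$ of $Z$.

*Step 1.* We claim that, for each $\eta>0$ and all $\theta$ near $\theta^*$,
$$F(\theta)\subset\operatorname{conv}V_\eta(\theta)+\eta E(\theta).\tag{4.2}$$
Suppose that this fails along $\theta^k\to\theta^*$. We may assume that all $F(\theta^k)$ have the same dimension $d$. If $d=0$, these points converge to the single point of $F(\theta^*)$, which is an anchor, and we have a contradiction.

If $d\ge1$, write $F(\theta^k)=T^kQ^k$, where $T^k:R^d\to R^n$ is affine and injective and $B\subset Q^k\subset dB$. The maps $T^k$ are bounded, since $T^kB\subset F(\theta^k)$. Along a subsequence, $T^k\to T$ and the vertices of $Q^k$ converge. So $Q^k$ tends to a polytope $Q$.

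Let $u$ be a vertex of $Q$. Take a linear function $\ell$, of norm at most $1/(2d)$, whose only minimiser on $Q$ is $u$. Choose affine functions $h^k$ with
$$h^k\circ T^k=\ell-\min_{Q^k}\ell.$$
If $\xi^k\in Q^k$ and $h^k(T^k\xi^k)\to0$, then $\xi^k\to u$. So $Tu$ is an anchor.

Each such $u$ is a limit of vertices $u^k$ of $Q^k$, and hence $T^ku^k\in V_\eta(\theta^k)$ for large $k$. For large $k$ we also have
$$Q^k\subset\operatorname{conv}\{u^k\}+\eta B\subset\operatorname{conv}\{u^k\}+\eta(Q^k-Q^k),$$
where the hull is taken over all vertices $u$ of $Q$. Applying $T^k$ gives (4.2), a contradiction.

The inclusion (4.2) is preserved when $\eta$ increases. So it holds near $\theta^*$ with $\eta=\eta(\theta)$, for some continuous function that vanishes at $\theta^*$ and is positive elsewhere. Shrink $S$ so that $\eta\le1/8$.

*Step 2.* We construct selections $v_1,\dots,v_M$ on $S$ whose convex hull $W(\theta)$ satisfies
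$$F(\theta)\subset W(\theta)+2\eta(\theta)E(\theta).\tag{4.3}$$

Fix $\theta^0\in S_0$. For $v\in V_{\eta(\theta^0)}(\theta^0)$, let $v(\theta)$ be the point of $F(\theta)$ nearest to $v$. As $\theta\to\theta^0$, (4.2) shows that $F(\theta)$ lies within distance $o(1)$ of $\operatorname{conv}\{v(\theta)\}+\eta(\theta)E(\theta)$. Both sets lie in $\operatorname{aff}F(\theta)$. By Lemma 2.3, a second copy of $\eta(\theta)E(\theta)$ absorbs the error. So these selections satisfy (4.3) near $\theta^0$.

Assign each $v$ to an anchor within distance $\eta(\theta^0)$ of it. For each $z\in Z$, add copies of the point of $F(\theta)$ nearest to $z$ until $z$ has $2^m$ selections. On a neighbourhood of $\theta^0$ we then have selections $v_{z,l}$, $z\in Z$, $l\le2^m$, satisfying (4.3) and
$$\|v_{z,l}(\theta)-z\|\le2\eta(\theta)+\operatorname{dist}(z,F(\theta)).\tag{4.4}$$

By Ostrand's theorem, $S_0$ is covered by $p+1$ open sets, each a disjoint union of open subsets of these neighbourhoods. On each of the $p+1$ sets the local selections combine into continuous functions $v_{z,l}$. Shrink this cover to a cover by sets $C_0,\dots,C_p$ that are closed in $S_0$.

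By (4.4), putting $v_{z,l}(\theta^*)=z$ gives continuous functions on each closed set $C_c\cup\{\theta^*\}$. Extend them to $S$ by Tietze's theorem, and project their values onto $F(\theta)$. The resulting $M=(p+1)2^m|Z|$ selections satisfy (4.3) on $S_0$. They satisfy it at $\theta^*$ too, since $Z$ contains the vertices of $F(\theta^*)$.

*Step 3.* From (4.3) and $\eta\le1/8$ we get $E\subset(W-W)+\frac12E$. Comparing support functions gives $E\subset2(W-W)$, and so
$$F\subset W+4\eta(W-W).$$
Consequently the map $\pi(\theta)\lambda=\sum_j\lambda_jv_j(\theta)$ sends
$$G(\theta)=\Big\{\lambda:\sum_j\lambda_j=1,\ \ \lambda_j\ge-4\eta(\theta)\text{ for all }j,\ \ \pi(\theta)\lambda\in F(\theta)\Big\}$$
onto $F(\theta)$. We regard $G$ as a linear model in the hyperplane $\sum_j\lambda_j=1$. Its feasible sets are bounded, and they are full-dimensional because they contain $\Delta$.

Since $G(\theta^*)=\Delta$, the mapping $G$ is lower semicontinuous at $\theta^*$. Let $\theta^0\in S_0$, and let $\lambda$ be an interior point of $G(\theta^0)$. Then $\lambda_j>-4\eta(\theta^0)$ and $\pi(\theta^0)\lambda\in\operatorname{rel\,int}F(\theta^0)$. As $\pi(\theta)\lambda\in\operatorname{aff}F(\theta)$, Lemma 2.3 shows that $\lambda\in G(\theta)$ for $\theta$ near $\theta^0$. So $G$ is stable.

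Theorem 3.4 gives an extension of $G$ satisfying Slater's condition. Composing its projection with $\pi(\theta)$ proves (a). ∎

**4.4 COROLLARY.** *A stable linear model with bounded feasible sets has a reformulation near $\theta^*$ satisfying Slater's condition, ICQ and MICQ at $\theta^*$ in each of the following cases.*

(i) *$\dim F$ is constant near $\theta^*$. Then $O(m^2)$ constraints suffice.*

(ii) *$F(\theta^*)$ is a point, and $\dim F$ is locally constant on $S\setminus\{\theta^*\}$.*

PROOF. In case (i), selections through an affine basis of $F(\theta^*)$ give continuous affine coordinates on $\operatorname{aff}F(\theta)$. Apply Theorem 3.4 in these coordinates. In case (ii) there is only one anchor. ∎

REMARK. If the new coefficients and $\pi$ are required to be continuous only at $\theta^*$, and $G$ to be lower semicontinuous only there, then (a), (b) and (c) are equivalent with no hypothesis on the dimension.

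Indeed, the proofs of (a) ⇒ (b) ⇒ (c) and of Step 1 are unchanged. In Step 2 we list the points of $V_{\eta(\theta)}(\theta)$ separately for each $\theta$, so that (4.3) and (4.4) hold. In Step 3, place the origin at the barycentre of $\Delta$ and scale so that $B\subset\Delta$. Then $\Delta\subset G(\theta)\subset(1+4M\eta)\Delta$. Give weight $1$ to the constraints $\lambda_j\ge-4\eta$ and weight $\min\{1,4M\eta\}$ to the others, taking $a_j=0$ for a void constraint. Every $a_j$ lies in $\Delta^\circ$, and the convex hull of those of weight $1$ contains $(1+4M\eta)^{-1}\Delta^\circ$. So (3.1) holds. Now apply Lemma 3.3 to $S$ with the metric $\|\theta-\theta^*\|+\|\theta'-\theta^*\|$ for $\theta\ne\theta'$, in which every point other than $\theta^*$ is isolated.

For coefficients continuous on a whole neighbourhood, we have no criterion when changes of dimension accumulate at $\theta^*$.

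## 5. Examples

The first example shows that Theorem 3.4 needs auxiliary variables. It also shows that "continuous" cannot be replaced there by "Lipschitz" or "differentiable", even for polynomial data.

**5.1 EXAMPLE.** On $S=\{\theta:0\le\theta_2\le\theta_1\le1/2\}$ consider the constraints
$$0\le x_1\le1,\qquad0\le x_2\le1,\qquad\theta_1x_1+\theta_2x_2\ge\theta_1^2.$$
For $\theta\ne0$ the last one reads $x_1+\lambda x_2\ge\theta_1$, with $\lambda=\theta_2/\theta_1$. Since $[\theta_1,1]\times[0,1]\subset F(\theta)\subset F(0)$, the model is stable and full-dimensional. MICQ fails at $\theta^*=0$, because (4.1) fails.

No continuous linear description in the variables $x$ alone satisfies Slater's condition at $0$. Indeed, for each $\lambda\in(0,1]$, one of its constraints must be a positive multiple of $x_1+\lambda x_2\ge\theta_1$ along a sequence tending to $0$ on the ray $\theta_2=\lambda\theta_1$. At $0$ that constraint becomes $c(x_1+\lambda x_2)\ge0$, and Slater's condition forces $c>0$. So different values of $\lambda$ need different constraints.

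One auxiliary variable is enough. Put $\varepsilon=\sqrt{\theta_1}$ and $\mu=\min\{\lambda,\varepsilon\}$, with $\lambda=0$ at $\theta=0$. Replace the last constraint by
$$0\le\tau\le1,\qquad\varepsilon\tau\le x_2,\qquad x_1+\mu x_2+(\lambda-\mu)\varepsilon\tau\ge\theta_1.$$
These inequalities imply the old one. Conversely, for $\theta\neq0$ a feasible $x$ satisfies them with $\tau=\min\{1,x_2/\varepsilon\}$. The coefficients are continuous, and $(3/4,3/4,1/2)$ is a Slater point.

Finally, suppose that some extension satisfying Slater's condition at $0$ has constraints
$$g^i(y,\theta)=g^i(y,0)+r^i(y,\theta),$$
where the coefficients of $r^i$ are $O(\|\theta\|)$. Take $\theta=(s,s^{3/2})$, and lift $(0,\sqrt s)\in F(\theta)$ to $y^s\in G(\theta)$. Along a sequence $s\to0$ we have $y^s\to y^*\in G(0)$, and $y^*$ projects to the origin. Let $J$ be the set of constraints active at $y^*$. The system
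$$g^i(y,0)\le-r^i(y^s,\theta)\quad(i\in J),\qquad x_1=0$$
has a fixed matrix. It is satisfied by $y^s$, and violated by $y^*$ by at most $O(s)$. By Hoffman's error bound [5], it has a solution $\bar y$ with $\|\bar y-y^*\|=O(s)$. For $i\in J$,
$$g^i(\bar y,\theta)\le r^i(\bar y,\theta)-r^i(y^s,\theta)=o(s),$$
and the other constraints hold at $\bar y$ for small $s$. Moving a fraction $o(s)$ of the way towards a Slater point gives a point of $G(\theta)$ with $x_1=o(s)$ and $x_2=O(s)$. This contradicts $x_1+\sqrt s\,x_2\ge s$.

The second example separates the two input qualifications.

**5.2 EXAMPLE.** On $S=\{\theta:0\le\theta_1\le\theta_2\le2\theta_1\le2\}$ consider the constraints
$$0\le x_1\le1,\qquad x_2\ge0,\qquad x_2\le\theta_1x_1,\qquad x_2\le\theta_2(1-x_1).$$
Here $F(0)=[0,1]\times\{0\}$. For $\theta\ne0$, the set $F(\theta)$ is the triangle with base $F(0)$ and apex
$$\Big(\frac{\theta_2}{\theta_1+\theta_2},\ \frac{\theta_1\theta_2}{\theta_1+\theta_2}\Big).$$
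The model is stable. It satisfies ICQ at $\theta^*=0$, since a solution of $(C,\theta)$ would lie on the base and so be feasible.

The function
$$h(x)=1-\frac{\theta_1+\theta_2}{\theta_1\theta_2}\,x_2$$
equals $0$ at the apex and $1$ on the base. Letting $\theta\to0$ along rays, we see that every point of $[1/2,2/3]\times\{0\}$ is an anchor. By Theorem 4.3, no reformulation, in any number of variables, satisfies MICQ or Slater's condition at $0$.

By contrast, the Kuhn–Tucker model treated in [10, Section 6] has $F(\theta)=[0,(1-\theta)^3]$ and a single anchor at $\theta^*=1$. It falls under Corollary 4.4(ii), and the substitution $x=(1-\theta)^3y$, $0\le y\le1$, gives Slater's condition. For further regions of stability to which these questions apply, see [4].
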